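# One dataset is enough for target statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Target statistics convert categorical features to numbers by averaging training targets. The same targets are therefore needed twice: to compute the features and to learn a model on top of them. CatBoost handles this conflict by ordering the examples. We determine how much the conflict has to cost, measured by the regret in logloss against the best model of a class $\mathcal F$ whose statistics are computed on the whole dataset.

For any fixed number of categorical features, the optimal regret is $\ln|\mathcal F|/n$ up to a polylogarithmic factor, as if a second independent dataset were available. The models, the category frequencies and the dependence between features are all arbitrary. In contrast, training on ordered statistics can have constant regret, and no weighted variant of ordered, holdout, cross-fitted or leave-one-out statistics improves on $n^{-2/3}$. The upper bound is information-theoretic, and the dataset size is taken to be Poisson with mean $n$.

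## 1 Introduction

Features such as a user, an advertisement or a region take too many values for one-hot encoding. Gradient boosting usually receives them as *target statistics* (TS), which are smoothed averages of the target within a category [2]. A statistic that contains the target of its own example misleads the learner, so some data must be withheld from it. A statistic computed from less data is noisier, and it differs from the one seen at test time.

Prokhorenkova et al. [1] express this conflict as two requirements. The first (P1) is that TS should relate to the target in the same way on training and test examples. The second (P2) is that all data should serve both for computing TS and for learning the model. Their solution, the *ordering principle*, lets each example use only its predecessors in a random permutation. They leave open how close a method can come to the ideal situation, in which one dataset supplies the statistics and an independent one is used for learning.

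In this paper, we answer that question up to logarithmic factors. Section 3 shows that the family of encodings considered in [1] stays polynomially far from the ideal, however it is tuned. Section 4 contains the main result: the ideal rate is nevertheless attainable from a single dataset. The general guarantees known before rely on splitting or ordering the data and give regret of order $n^{-1/2}$. We obtain $n^{-1}$, up to logarithms, with no stability or smoothness assumption on the models.

## 2 Background

Let $X$ be a finite set of feature vectors. Its size does not enter our bounds. Examples $z=(x,y)$ lie in $Z=X\times\{0,1\}$ and follow an unknown distribution $P$. The dataset $\mathcal D$ consists of a Poisson number, with mean $n\ge2$, of independent examples. This is the usual sampling model for large alphabets, and it describes events logged over a fixed period.

Suppose that $m$ of the features are categorical. Given $x$, sort the examples $(x',y')$ by their target $y'$ and by the set of categorical features on which $x'$ agrees with $x$. This divides $Z$ into $q=2^{m+1}$ *cells*. Let $N_x(\mathcal D)\in\mathbb N^q$ be the vector of the numbers of training examples in these cells.

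Every TS of $x$ is a function of $N_x(\mathcal D)$, for any smoothing and any combination of categorical features. So is every category frequency. Our upper bound uses only that each $x$ comes with some fixed partition of $Z$ into $q$ cells.

A *model* $f$ assigns a probability $f(y\mid x,k)$ to the target, given $x$ and a count vector $k$. An ensemble of trees over numerical features and TS is an example. The risk of $f$ is its logloss with statistics computed on all data:
$$R_P(f)=\mathbb E\big[-\ln f\big(y\mid x,N_x(\mathcal D)\big)\big],$$
where $(x,y)\sim P$ is independent of $\mathcal D$.

A *learner* $\mathcal A$ maps $\mathcal D$ to a predictor of $y$ from $x$, and $R_P(\mathcal A)$ is its expected logloss. Its *regret* against a class $\mathcal F$ of models is
$$R_P(\mathcal A)-\min_{f\in\mathcal F}R_P(f).$$
Regret accounts for both requirements of [1]. The benchmark spends all data on the statistics and is given the best model for free, whereas the learner must find that model from the same data.

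## 3 Encoding schemes

### 3.1 Related work on target statistics

The remedies for target leakage discussed in [1] have a common form. The statistics of the $k$-th training example are computed on a subset $\mathcal D_k$ of the other examples. This subset is a fixed part of the data for holdout TS, all other examples for leave-one-out TS, and the predecessors for ordered TS. Cross-fitting, as in stacked generalization [3], takes the examples outside the fold of $k$.

It is shown in [1] that leave-one-out TS can leak. Unstable rules are also known to make cross-validation inaccurate [5, 6], and our parity example below is of this kind. Hernández [4] studies a different question: how well a simple encoder estimates the target rate of a rare category.

### 3.2 Analysis of encoding schemes

An *encoding scheme* chooses the subsets $\mathcal D_k$ and weights $w_k\ge0$ with $\sum_kw_k=1$. The choice may be random and may depend on $n$ and $|\mathcal D|$, but not on the values of the examples. The learner then takes the convex combination $\bar f$ of models in $\mathcal F$ that minimizes
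$$-\sum_k w_k\ln \bar f\big(y_k\mid x_k,N_{x_k}(\mathcal D_k)\big),$$
and applies it to a test example with the counts $N_x(\mathcal D)$.

**Theorem 1.** *There is $c>0$ such that the following holds for all large $n$.*

1. *For every encoding scheme, there is a problem with one categorical feature and three models on which the regret is at least $cn^{-2/3}$.*
2. *For ordered TS and for leave-one-out TS, with equal weights, there is such a problem with regret at least $c$.*

*Sketch of the proof.* Suppose the sets $\mathcal D_k$ omit a fraction $\varepsilon$ of the data on average. Unseen categories are then more frequent in training than at test time, which costs $\varepsilon^2$. On the other hand, categories of size $1/\varepsilon$ are often seen in full, and the parity of their targets leaks, which costs $1/(\varepsilon n)$. One of these two quantities is at least $n^{-2/3}$. The full proof is in Appendix A. $\square$

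## 4 Learning with full-data statistics

### 4.1 Related work on aggregation

If a second dataset is available, the statistics can be frozen, and the progressive mixture rule [7, 8] has regret at most $\ln|\mathcal F|/n$. This is the classical rate of aggregation [9].

With one dataset, the known general guarantees compare the learner with models trained on part of the data [7, 10, 11]. Reserving a fraction $\varepsilon$ for aggregation gives a remainder $\ln|\mathcal F|/(\varepsilon n)$, and it can raise the risk of the models by order $\varepsilon$. For instance, take $n$ equally likely categories with a fixed target in each. The model that copies a seen target and otherwise predicts $1/2$ then has risk $e^{-(1-\varepsilon)}\ln2$. Such guarantees therefore give at best $\sqrt{\ln|\mathcal F|/n}$.

Aggregation without splitting is known to be free for projections [12] and, more generally, affine estimators [13] in Gaussian regression. Those arguments use the linear structure, which trees over TS lack. Regret bounds for rules based on counts also appear in competitive distribution estimation [14] and empirical Bayes theory [15]. There the categories form a single partition, so their counts are independent.

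Our proof borrows three ideas. Adding noise and extrapolating back to zero noise is the SIMEX method [16]. Using half of a Poisson sample to set up a polynomial approximation is standard in functional estimation [17]. Bounding a minimax regret through posterior sampling comes from bandit theory [18, 19].

### 4.2 The optimal regret

**Theorem 2.** *There is an absolute constant $C$ with the following property. Fix $X$, its partitions into $q$ cells, and $n\ge2$. Let $\mathcal F$ be a countable class of models with code lengths $L(f)$ satisfying $\sum_f e^{-L(f)}\le1$. Then there is a learner $\mathcal A$ such that, for every $P$ and every $f\in\mathcal F$,*
$$R_P(\mathcal A)\le R_P(f)+C\,(q+\ln n)^{10}\,\frac{1+L(f)}{n}.\tag{1}$$

For a finite class, take $L(f)=\ln|\mathcal F|$. One may also take all tree ensembles, with $L(f)$ proportional to the number of bits in a prefix encoding of $f$. A single learner then competes with ensembles of every size.

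For fixed $q$, the bound is optimal up to the logarithmic factor. Take $d\le n$ points of probability $1/n$ each, and put the remaining mass on one point with target $0$. Let $\mathcal F$ consist of the $2^d$ labelings of the $d$ points, and choose the true labeling uniformly. The best model has zero risk. Each of the $d$ points is unseen with probability $1/e$, so every learner has average risk at least $\ln|\mathcal F|/(en)$.

*Sketch of the proof.* By the minimax theorem, we may assume that $P$ and the competing model $J$ are drawn from a known prior. There are three steps.

First, we replace each model by the posterior probability of the target given that model and the counts. This does not increase the risk, and it makes the prediction an analytic function of the large counts. The learner mixes these smoothed models with posterior weights.

Second, we hold out a fraction $\varepsilon$ of the examples and refill the counts with artificial ones. The loss of a smoothed model is almost exactly a polynomial of low degree in $\varepsilon$. Its value at $\varepsilon=0$ is thus a *signed* combination of validation losses, each measured on $n/\mathrm{polylog}(n)$ examples. Encoding schemes, whose weights are nonnegative, cannot form this combination.

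Third, the validation error grows with the disagreement between plausible models at the *perturbed* counts, while mixing gains only their disagreement at the *true* counts. To compare the two, we refill slightly less than we remove. The perturbed counts are then those of a subsample that is distributed almost like the sample itself. Discarding data can only increase posterior uncertainty on average, so the first disagreement is bounded by a constant times the second, and the gain pays for the error. The full proof is in Appendix B. $\square$

## 5 Conclusion

For a fixed number of categorical features, using the same examples for target statistics and for learning costs only a polylogarithmic factor in regret. Training on ordered statistics, or on any other encoding scheme of Section 3, does not achieve this.

Three limitations remain. The learner of Theorem 2 comes from a minimax argument: we do not give an efficient algorithm, and its output need not be a mixture of the original models. The factor in (1) is polynomial in the number of cells, hence exponential in the number of categorical features in general. Finally, Lemma 3 uses the Poisson sample size, and we do not prove (1) for a dataset of fixed size.

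## Appendix A. Proof of Theorem 1

Write $\sigma=2y-1$. For a function $u(x,k)\in\{-1,1\}$, put
$$f_\alpha(y\mid x,k)=\frac{1+\alpha\sigma u(x,k)}2,\qquad \mathcal F=\{f_{-1/2},f_0,f_{1/2}\}.$$
The convex combinations of these models are the $f_\alpha$ with $|\alpha|\le1/2$. Define the training and test correlations
$$S=\sum_kw_k\sigma_ku\big(x_k,N_{x_k}(\mathcal D_k)\big),\qquad S^*=\mathbb E\big[\sigma u(x,N_x(\mathcal D))\mid\mathcal D\big],$$
with $S=0$ for the empty dataset.

The training loss of $f_\alpha$ is $\ln2-\frac12\ln(1-\alpha^2)-S\operatorname{artanh}\alpha$. Its minimizer $\hat\alpha$ is $S$ clipped to $[-1/2,1/2]$, so $|\hat\alpha|\ge|S|/2$. The test loss is given by the same formula with $S^*$ in place of $S$. It exceeds the loss of $f_0$ by at least $\hat\alpha^2/2-2|\hat\alpha S^*|\ge\hat\alpha^2/4-4(S^*)^2$. Hence
$$\text{regret}\ge\tfrac1{16}\mathbb ES^2-4\,\mathbb E(S^*)^2.\tag{2}$$

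Let $o_k=|\mathcal D|-1-|\mathcal D_k|$ be the number of omitted examples, and let $\bar o=\sum_kw_ko_k$. Denote by $\mathbb E'$ the expectation given $|\mathcal D|$ and the choices of the scheme. Under $\mathbb E'$ the examples are still i.i.d. Let $E$ be the event $\big||\mathcal D|-n\big|\le n^{0.6}$, whose probability tends to one.

**Many omitted examples.** Suppose that $E\cap\{\bar o\ge n^{2/3}\}$ has probability at least $1/3$. Take $M=\lceil n/\ln2\rceil$ equally likely categories and $y\equiv1$. Let $u=1$ for an unseen category and $u=-1$ otherwise.

The category counts are independent, so $S^*$ has mean $2e^{-n/M}-1=O(1/n)$ and variance at most $1/M$. On $E$,
$$\mathbb E'S=2\sum_kw_k\Big(1-\frac1M\Big)^{|\mathcal D_k|}-1\ge2\Big(1-\frac1M\Big)^{|\mathcal D|-1}\Big(1+\frac{\bar o}M\Big)-1\ge\frac{\bar o}{2M}-O(n^{-0.4}).$$
By Jensen's inequality and (2), the regret is $\Omega(n^{-2/3})$. For ordered TS we have $\bar o=(|\mathcal D|-1)/2$, and the regret is $\Omega(1)$.

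**Few omitted examples.** Otherwise $E\cap\{\bar o<n^{2/3}\}$ has probability at least $1/2$. Take $M=\lceil2n^{2/3}\rceil$ equally likely categories, and let the targets be independent fair coins. Let $u$ be the product of the signs $\sigma$ over the counted examples in the category of $x$. Then $S^*=0$.

Call example $k$ *complete* if $\mathcal D_k$ contains all other examples of its category. Let $W_i$ be the total weight of the complete examples in category $i$. Each term of $S$ is a weight times a product of signs, and distinct products are orthogonal. All complete examples of one category contribute the same product. Therefore, on the event above,
$$\mathbb E'S^2\ge\mathbb E'\sum_iW_i^2\ge\frac1M\Big(\mathbb E'\sum_iW_i\Big)^2\ge\frac1M\Big(1-\frac{\bar o}M\Big)^2\ge\frac1{4M}.$$
By (2), the regret is again $\Omega(n^{-2/3})$. For leave-one-out TS take $M=1$ instead. Then $S^2=1$ whenever $\mathcal D$ is nonempty. $\square$

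## Appendix B. Proof of Theorem 2

### B.1 Reduction to a prior

Consider the learners whose predicted probabilities lie in $[\frac1{n+2},\frac{n+1}{n+2}]$. They form a countable product of intervals, which is convex and compact. On this set $R_P$ is convex and continuous, so each pair $(f,P)$ defines a closed constraint (1). By compactness, it suffices to satisfy finitely many constraints, all with $R_P(f)<\infty$.

By the minimax theorem [20], it then suffices to satisfy (1) on average over an arbitrary prior $\pi$ on these pairs, with a learner that depends on $\pi$. The learner may be randomized, since averaging its predictions can only lower the logloss. From now on $(J,P)\sim\pi$, and all expectations include this draw.

Put $T=\lceil C_0(q+\ln n)\rceil$, where $C_0$ is a large absolute constant. Below, $C$ denotes absolute constants that do not depend on $C_0$. A quantity is *negligible* if its absolute value is at most $CT^Ce^{-T/16}$. For large $C_0$, this is at most $1/n$.

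Split $\mathcal D$ by fair coins into parts $A$ and $B$. Given $P$, they are independent Poisson samples of mean size $n/2$. For the test example $z=(x,y)$, put
$$a=N_x(A),\qquad b=N_x(B),\qquad\lambda_c=\tfrac n2\,P(\text{cell }c\text{ of }x).$$
Given $P$ and $z$, all $a_c$ and $b_c$ are independent Poisson variables with means $\lambda_c$.

For $\xi\sim\mathrm{Poi}(\lambda)$, the Chernoff bound and the inequality $k\ln(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$ give
$$\Pr\big(|\sqrt\xi-\sqrt\lambda|>\sqrt T\big)\le2e^{-T}.\tag{3}$$
Let $G$ be the event that $|\sqrt{a_c}-\sqrt{\lambda_c}|\le\sqrt T$ for all $c$. It is determined by $(P,x,a)$, and its complement has negligible probability.

### B.2 The learner

**Smoothed models.** For a model $j$ and $k\in\mathbb N^q$, define
$$W_j(y\mid x,a,k)=\sum_P\pi(j,P)\,P(x,y)\,\mathbb 1_G\prod_c\lambda_c^{a_c+k_c}.$$
Here $\lambda$ and $G$ are evaluated at the summation variable $P$, and $0^0=1$. Omitting the arguments $x,a,k$, let $W_j=W_j(0)+W_j(1)$ and
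$$p_j(y\mid x,a,k)=\frac{nW_j(y)+W_j}{(n+2)W_j},\qquad\varphi_j(z,a,k)=-\ln p_j(y\mid x,a,k).\tag{4}$$
If $W_j=0$, set $p_j=1/2$. In all cases $0\le\varphi_j\le\ln(n+2)\le T$.

**Proposition 1.** *Up to a negligible term, $\mathbb E\varphi_J(z,a,b)\le\mathbb ER_P(J)+2/n$.*

*Proof.* The sum $\sum_c\lambda_c=n/2$ does not depend on $P$. So, at $k=b$, the ratio $W_J(y)/W_J$ is the conditional law of $y$ given $J,x,a,b$ and the event $G$. On $G$ it has the smallest expected logloss among all functions of $(J,x,a,b)$, and $J(\cdot\mid x,a+b)$ is one such function. Passing to $p_J$ adds at most $\ln(1+2/n)$. Outside $G$, the loss of $p_J$ is at most $T$ and the loss of $J$ is nonnegative. $\square$

**Mixing.** The posterior of $J$ is $\pi(j\mid\mathcal D)\propto\sum_P\pi(j,P)\prod_{z'\in\mathcal D}P(z')$. Our learner predicts
$$\hat p(y\mid x)=\sum_j\pi(j\mid\mathcal D)\,p_j(y\mid x,a,b).$$
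Let $J'$ and $J''$ be two draws from $\pi(\cdot\mid\mathcal D)$, made with fresh randomness. Given $(A,B)$, the models $J,J',J''$ are i.i.d.

For a triple $s=(j,j',j'')$, define the following function of $(z,a,k)$:
$$\Psi_s=\varphi_{j'}-\varphi_j+\frac{(\varphi_j-\varphi_{j''})^2-(\varphi_{j'}-\varphi_{j''})^2}{4T}=(\varphi_{j'}-\varphi_j)\Big(1-\frac{\varphi_j+\varphi_{j'}-2\varphi_{j''}}{4T}\Big).$$
It changes sign when $j$ and $j'$ are exchanged, and $|\Psi_s|\le2|\varphi_j-\varphi_{j'}|\le2T$. Write
$$\mathbf s=(J,J',J''),\qquad V=\mathbb E\,(\varphi_J-\varphi_{J''})^2(z,a,b).$$

**Proposition 2.** $\ \mathbb E[-\ln\hat p(y\mid x)]\le\mathbb E\varphi_J(z,a,b)+\mathbb E\Psi_{\mathbf s}(z,a,b)-\dfrac V{4T}.$

*Proof.* Condition on $(A,B,z)$ and let $U=\varphi_{J'}(z,a,b)+\ln\hat p(y\mid x)$. Then $|U|\le T$ and $\mathbb Ee^{-U}=1$. The inequality $e^{-u}-1+u\ge u^2/(2+|u|)$ gives
$$\mathbb EU\ge\frac{\mathbb EU^2}{2T}\ge\frac{\operatorname{Var}U}{2T}=\frac{\mathbb E(\varphi_{J'}-\varphi_{J''})^2}{4T}.$$
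It remains to remove the conditioning and substitute the definition of $\Psi$. $\square$

The next proposition is the core of the proof.

**Proposition 3.** *Up to a negligible term,*
$$\mathbb E\Psi_{\mathbf s}(z,a,b)\le\frac V{4T}+CT^{10}\,\frac{1+\mathbb EL(J)}n.$$

Propositions 1–3 together give (1) averaged over $\pi$, which proves Theorem 2.

### B.3 Proof of Proposition 3

Put $\beta=T^5$ and $I=[T^{-9}/4,\;T^{-7}]$. For $0\le\varepsilon\le T^{-7}$, place each example of $B$ into a validation set $H$ independently with probability $\varepsilon$. Define the perturbed counts
$$b^\varepsilon=N_x(B\setminus H)+\zeta,\qquad\zeta_c\sim\mathrm{Poi}(\varepsilon r_c),\qquad r_c=(\sqrt{a_c}-\beta)_+^2.\tag{5}$$
The set $H$ and the independent variables $\zeta_c$ are generated with fresh randomness. They are used only in the analysis.

Let $\nu=\varepsilon n/2$ be the expected size of $H$. For any example $z=(x,y)$, define
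$$\psi_s(z)=\mathbb E_\zeta\Psi_s(z,a,b^\varepsilon),\qquad\Delta_{j,j'}(z)=\mathbb E_\zeta(\varphi_j-\varphi_{j'})^2(z,a,b^\varepsilon),$$
with $a$ and $b^\varepsilon$ computed for that $x$. These functions depend on the data only through $A$ and $B\setminus H$, and $\psi_s^2\le4\Delta_{j,j'}$. For $\varepsilon\in I$, put
$$V_\varepsilon=\frac1\nu\,\mathbb E\sum_{z'\in H}\Delta_{J,J'}(z').$$

By (3), the condition of Lemma 1 below fails with negligible probability. Applying that lemma conditionally on $(\mathbf s,z,A,B)$ gives, up to a negligible term,
$$\mathbb E\Psi_{\mathbf s}(z,a,b)\le9\sup_{\varepsilon\in I}\big|\mathbb E\Psi_{\mathbf s}(z,a,b^\varepsilon)\big|.$$
Now use Lemma 2 with $t=1/(600T)$, then Lemma 3, and the bound $\nu\ge n/(8T^9)$. Up to a negligible term, the right-hand side is at most
$$\frac{144\,V}{600\,T}+9\cdot600T\cdot8T^9\,\frac{1+3\,\mathbb EL(J)}n.$$
This proves Proposition 3. $\square$

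**Lemma 1 (extrapolation).** *There is a signed measure $\omega$ on $I$, of total variation at most $9$, with the following property. For all $s$ and $z$, and all $a,b$ with $\max_c|\sqrt{a_c}-\sqrt{b_c}|\le2\sqrt T$, the difference*
$$\Psi_s(z,a,b)-\int_I\mathbb E\big[\Psi_s(z,a,b^\varepsilon)\mid a,b\big]\,d\omega(\varepsilon)$$
*is negligible.*

*Proof.* We use Chebyshev's inequality [21]: a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|t|+\sqrt{t^2-1})^d$ at any real $t$ with $|t|>1$. Take $d=2T$, so that the ratio of the endpoints of $I$ is $d^2$. After rescaling, every polynomial $Q$ of degree at most $d$ satisfies
$$|Q(0)|\le\Big(\frac{d+1}{d-1}\Big)^d\max_I|Q|\le9\max_I|Q|.$$
By the Hahn–Banach and Riesz theorems, some $\omega$ of total variation at most $9$ satisfies $\int Q\,d\omega=Q(0)$ for all such $Q$.

So it suffices to approximate $\mathbb E[\Psi_s(z,a,b^\varepsilon)\mid a,b]$ on $[0,T^{-7}]$, with negligible error, by a polynomial in $\varepsilon$ of degree at most $2T$.

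Call a cell *large* if $a_c\ge T^5$, and *small* otherwise. Large cells have $b_c\le2a_c$. Small cells have $b_c\le2T^5$ and $r_c=0$. Thus $b^\varepsilon=b-h+v$, where

- $h_c\sim\mathrm{Bin}(b_c,\varepsilon)$ on small cells,
- $v_c\sim\mathrm{Poi}(\varepsilon r_c)-\mathrm{Bin}(b_c,\varepsilon)$ on large cells.

All these variables are independent, and the other coordinates of $h$ and $v$ are zero.

*Analyticity in the large counts.* Fix $h$. For a complex vector $v$ indexed by the large cells, let
$$\|v\|=3\sqrt T\sum_c\frac{|v_c|}{\sqrt{a_c}}.$$
Evaluate the numerator and denominator of (4) at $k=b-h+v$, and divide both by $\prod_ca_c^{v_c}$. Each becomes a nonnegative combination of exponentials $e^{\langle\theta,v\rangle}$ with $\theta_c=\ln(\lambda_c/a_c)$. The indicator of $G$ ensures that $|\theta_c|\le3\sqrt{T/a_c}$, so $|\langle\theta,v\rangle|\le\|v\|$.

If the denominator vanishes at $v=0$, then it vanishes for all $v$, and $\varphi_j$ is constant. Otherwise, normalize both combinations to equal $1$ at $v=0$. For $\|v\|\le1$, each exponential lies in the convex set
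$$\{w\in\mathbb C:\ |\arg w|\le1,\ \operatorname{Re}w\ge e^{-1}\cos1,\ |w|\le e\},$$
and hence so do the two combinations. On this set the logarithm has modulus at most $2$.

Therefore $\varphi_j$ extends holomorphically to the ball $\|v\|\le1$, where it stays within $4$ of its value at $v=0$. It follows that $\Psi_s$ extends too, with modulus at most $4T$.

By Cauchy's estimate on complex lines, the homogeneous Taylor term of $\Psi_s$ of degree $i$ is bounded by $4T\|v\|^i$. Let $U_h$ be the Taylor polynomial of degree $T$. For every possible value of $v$,
$$|\Psi_s(z,a,b-h+v)-U_h(v)|\le12T(2\|v\|)^T.\tag{6}$$
For $\|v\|\le1/2$ this follows by summing the tail of the series. For $\|v\|>1/2$ it follows by bounding $\Psi_s$ and $U_h$ separately.

*Size of the perturbation.* By Bernstein's inequality [22], a Poisson or binomial variable $\xi$ with mean $\mu$ satisfies $(\mathbb E|\xi-\mu|^T)^{1/T}\le C(\sqrt{T\mu}+T)$. Also, $|\mathbb Ev_c|=\varepsilon|r_c-b_c|\le6\varepsilon\beta\sqrt{a_c}$. Minkowski's inequality now gives
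$$(\mathbb E\|v\|^T)^{1/T}\le Cq\sqrt T\big(\varepsilon\beta+\sqrt{T\varepsilon}+T^{-3/2}\big)\le\frac{Cq}T\le\frac14.$$
So the error in (6) has expectation at most $12T2^{-T}$. In particular, $|\mathbb EU_h(v)|\le3T$.

The $i$-th moment of $v_c$ is a polynomial in $\varepsilon$ of degree at most $i$. Hence $\mathbb EU_h(v)$ is a polynomial in $\varepsilon$ of degree at most $T$.

*Small counts.* Let $n_0\le2qT^5$ be the sum of $b_c$ over the small cells. The probability of each value of $h$ is a polynomial in $\varepsilon$. The sum over $h$ of the absolute coefficients of $\varepsilon^i$ is at most the corresponding coefficient of $(1+2\varepsilon)^{n_0}$, hence at most $(2n_0)^i$.

Since $2n_0\varepsilon\le1/2$, truncating these polynomials at degree $T$ changes them by at most $2^{-T}$ in total. Multiplying the truncated polynomials by $\mathbb EU_h(v)$ and summing over $h$ gives the required approximation. $\square$

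**Lemma 2 (validation).** *For $\varepsilon\in I$ and $0<t\le1/(4T)$,*
$$\big|\mathbb E\Psi_{\mathbf s}(z,a,b^\varepsilon)\big|\le4tV_\varepsilon+\frac{1+3\,\mathbb EL(J)}{t\nu}.$$

*Proof.* Given $(P,A,B\setminus H)$, the set $H$ is a Poisson process with intensity $\nu P$. Thus
$$\mathbb E\prod_{z'\in H}(1+g(z'))=\exp\Big(\nu\int g\,dP\Big)$$
for any fixed function $g$. Take $g=\pm t\psi_s$ and use $\ln(1+g)\ge g-g^2$ for $|g|\le1/2$. This gives $\mathbb Ee^{Y_s}\le2$ for every fixed triple $s$, where
$$Y_s=t\,\Big|\sum_{z'\in H}\psi_s(z')-\nu\int\psi_s\,dP\Big|-t^2\sum_{z'\in H}\psi_s(z')^2.$$

Put $L(s)=L(j)+L(j')+L(j'')$. By Jensen's inequality,
$$\mathbb E[Y_{\mathbf s}-L(\mathbf s)]\le\ln\sum_se^{-L(s)}\,\mathbb Ee^{Y_s}\le\ln2.$$
Since $\mathbb EL(\mathbf s)=3\,\mathbb EL(J)$ and $\psi_s^2\le4\Delta_{j,j'}$, we obtain
$$\mathbb E\,\Big|\frac1\nu\sum_{z'\in H}\psi_{\mathbf s}(z')-\int\psi_{\mathbf s}\,dP\Big|\le4tV_\varepsilon+\frac{1+3\,\mathbb EL(J)}{t\nu}.$$

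The integral has expectation $\mathbb E\Psi_{\mathbf s}(z,a,b^\varepsilon)$. The sum has expectation zero: given $(A,B,H)$, the models $J,J',J''$ are i.i.d., and exchanging the first two changes the sign of $\psi_{\mathbf s}$. $\square$

**Lemma 3 (comparison of disagreements).** *For $\varepsilon\in I$, we have $V_\varepsilon\le4V$ up to a negligible term.*

*Proof.* The Mecke formula [23] states that
$$\mathbb E\sum_{z'\in H}g(z',H)=\nu\,\mathbb Eg(z,H+z),$$
where $z\sim P$ is an independent example and $H+z$ is the multiset with $z$ added. Apply it conditionally on $(J,P,A,B\setminus H)$. We get
$$V_\varepsilon=\mathbb E(\varphi_J-\varphi_{J^+})^2(z,a,b^\varepsilon),\qquad J^+\sim\pi(\cdot\mid\mathcal D+z).$$

The posterior $\pi(\cdot\mid\mathcal D+z)$ is exactly the conditional law of $J$ given $(A,B,z,b^\varepsilon)$. Hence $V_\varepsilon$ is twice an expected conditional variance. Consequently,
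$$V_\varepsilon\le2\,\mathbb E(\varphi_J-\varphi_{\tilde J})^2(z,a,b^\varepsilon)\tag{7}$$
for any $\tilde J$ generated from $(A,B,z,b^\varepsilon)$ and fresh randomness.

*Choice of $\tilde J$.* Suppose that $b^\varepsilon\le b$ in every coordinate. In each cell $c$ of $x$, keep a uniformly random subset of $b_c^\varepsilon$ examples of $B$. Call the result $\tilde B$, and draw $\tilde J$ from $\pi(\cdot\mid A+\tilde B)$. If $b^\varepsilon\not\le b$, choose $\tilde J$ arbitrarily.

For the rest of the proof, condition on $(J,P,z,A)$ and assume $G$, whose complement contributes a negligible term. Define
$$g(k)=\mathbb E\big[(\varphi_J-\varphi_{J''})^2(z,a,b)\mid b=k\big]\in[0,T^2].$$

Given $b$ and $b^\varepsilon=k\le b$, the examples of $\tilde B$ in each cell are independent draws from $P$ restricted to that cell. This is also the law of $B$ given $b=k$. Therefore
$$\mathbb E(\varphi_J-\varphi_{\tilde J})^2(z,a,b^\varepsilon)\le\mathbb Eg(b^\varepsilon)+T^2\Pr(b^\varepsilon\not\le b).\tag{8}$$

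*The counts rarely increase.* On $G$ we have $0\le\sqrt{\lambda_c}-\sqrt{r_c}\le2\beta$. If $r_c>0$, we also have $\sqrt{\lambda_c}-\sqrt{r_c}\ge\beta/2$.

The count in cell $c$ increases only if a $\mathrm{Poi}(\varepsilon r_c)$ variable exceeds an independent $\mathrm{Poi}(\varepsilon\lambda_c)$ variable. This is impossible when $r_c=0$. Otherwise, by the Chernoff bound, its probability is at most
$$\exp\big(-\varepsilon(\sqrt{\lambda_c}-\sqrt{r_c})^2\big)\le e^{-\varepsilon\beta^2/4}\le e^{-T/16}.$$
So the last term of (8) is negligible.

*The law of the counts barely changes.* Cells with $\lambda_c=0$ have $b_c=b_c^\varepsilon=0$, and we omit them. The other $b_c^\varepsilon$ are independent Poisson variables with means $\lambda_c(1-\gamma_c)$, where $\gamma_c=\varepsilon(1-r_c/\lambda_c)\in[0,\varepsilon]$. Moreover,
$$\lambda_c\gamma_c^2\le4\varepsilon^2(\sqrt{\lambda_c}-\sqrt{r_c})^2\le16\varepsilon^2\beta^2\le16T^{-4}.$$

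Let $\rho$ be the likelihood ratio of $b^\varepsilon$ with respect to $b$. Direct summation gives
$$\mathbb E\rho(b)^T=\exp\Big(\sum_c\lambda_c\big[(1-\gamma_c)^T-1+T\gamma_c\big]\Big)\le\exp\Big(\frac{T^2}2\sum_c\lambda_c\gamma_c^2\Big)\le e.$$
Separating the cases $\rho\le2$ and $\rho>2$, we obtain
$$\mathbb Eg(b^\varepsilon)=\mathbb E[\rho(b)g(b)]\le2\,\mathbb Eg(b)+e\,T^22^{1-T}.$$

The unconditional expectation of $g(b)$ is $V$. Substituting into (8) and then into (7) proves the lemma. $\square$
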